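\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the LAN Property for the Continuously Observed Mixed Fractional O-U Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cai and Zhang that the mixed fractional Ornstein--Uhlenbeck process is locally asymptotically normal jointly in the drift and the Hurst parameter $H>3/4$. One orthogonal projection and one elementary commutator bound replace the innovation representation and the Hilbert boundary value problem. We also correct the sign of the off-diagonal entry of the Fisher information matrix.
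\end{abstract}

\section{Introduction}

The Ornstein--Uhlenbeck (O-U) process is the basic model of mean reversion, and a fractional component in its driving noise gives it long memory. A natural noise of this kind is the mixed fractional Brownian motion $M^H=B^H+W$, the sum of a fractional Brownian motion and an independent standard one. Cheridito \cite{Che} showed that for $H>3/4$ its law on a bounded interval is equivalent to the Wiener measure, so even a continuous record does not determine $H$ exactly. The mixed fractional O-U process solves
\begin{equation}\label{eq:model}
dX_t=-\alpha X_t\,dt+dM^H_t,\qquad t\in[0,T],\qquad X_0=0,
\end{equation}
with unknown parameter $\theta=(H,\alpha)\in\Theta=(3/4,1)\times(0,\infty)$. The covariance kernel of the fractional noise and its Fourier transform are
\[
K_H(t)=H(2H-1)|t|^{2H-2},\qquad \hat K_H(\lambda)=a_H|\lambda|^{1-2H},\qquad a_H=\Gamma(2H+1)\sin(\pi H).
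\]

Chigansky and Kleptsyna studied the estimation of $\alpha$ for known $H$ in \cite{CK19}, and proved local asymptotic normality (LAN) for the noise alone in \cite{CK23}. Cai and Zhang \cite{CZ} obtained LAN for the pair $(H,\alpha)$ as $T\to\infty$. Their proof, the only one known to us, writes the likelihood through the innovation representation of $M^H$ (see \cite{CCK}). It then needs the large time behaviour of the solution of a Wiener--Hopf equation on $[0,t]$ and of two of its derivatives in $H$. This is taken from \cite{CK23}, where the equation is converted to a Hilbert boundary value problem and then to auxiliary integral equations.

Our aim is to prove the theorem without solving any integral equation. If $C$ is the covariance operator of the noise and $S$ is a perturbation of it, the likelihood ratio is governed by $C^{-1}S$, so the difficulty lies in $C^{-1}$. For a perturbation of $H$, the columns of the kernel of $C^{-1}S-1$ are orthogonal projections of the shifts of a single function. A long interval hardly changes most of these shifts, and therefore $C^{-1}S-1$ is close to a convolution operator. No rate of approximation is needed. A perturbation of $\alpha$ acts through an exponential kernel, which almost commutes with $C$. Apart from elementary Fourier analysis and operator theory, we use only Kakutani's theorem on product measures and the linearity of the double Wiener--It\^o integral.

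Expanding a Gaussian likelihood in eigenvalues, as in Lemma \ref{lem:gauss}, is classical. For long memory sequences it is combined with limit theorems for traces of products of Toeplitz matrices and their inverses \cite{Dah,CGLL}. General conditions for LAN of stationary Gaussian processes are studied in \cite{Gin,SZ}. For discrete high-frequency samples of the mixed models, Cai and Shang \cite{CS} and Cai, Shang and Zhang \cite{CSZ} also work with operator and Frobenius norms, and a matrix approximation of the same form as Lemma \ref{lem:proj} is used in the proof of \cite[Lemma 4.3]{CSZ}, by way of a frequency truncation. Our proof of that lemma applies the best approximation property of Galerkin's method (C\'ea's lemma \cite{Cea}) column by column. Baxter's comparison of finite and infinite predictors \cite{Bax} is in the same spirit.

\section{Main Result}

\subsection{The LAN Property}

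\begin{defn}
A family $(\bP^T_\theta)_{\theta\in\Theta}$, with $\Theta\subset\R^k$ open, is LAN at $\theta_0$ with nonsingular rate matrices $\phi(T)$ if, for each $u\in\R^k$,
\[
\log\frac{d\bP^T_{\theta_0+\phi(T)u}}{d\bP^T_{\theta_0}}=u^\top Z_T-\frac12\|u\|^2+r_T(u),
\]
where, under $\bP^T_{\theta_0}$ and as $T\to\infty$, the vector $Z_T$ tends in distribution to a standard normal vector and $r_T(u)$ tends to zero in probability.
\end{defn}

This is the hypothesis of H\'ajek's local minimax lower bound for the risk of arbitrary estimators; see \cite[Theorem II.12.1]{IH}.

\subsection{Main Theorem}

Let $\bP^T_\theta$ be the law of the solution of \eqref{eq:model} on the space of continuous functions on $[0,T]$. Put $f_H=1+\hat K_H$ and $\ell=(\ell_1,\ell_2)^\top$, where
\[
\ell_1(\lambda)=\partial_H\log f_H(\lambda)=\frac{\hat K_H(\lambda)}{1+\hat K_H(\lambda)}\bigl(\partial_H\log a_H-2\log|\lambda|\bigr),
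\qquad
\ell_2(\lambda)=-\frac{2\alpha}{\alpha^2+\lambda^2}.
\]

\begin{thm}\label{th:main}
At every $\theta_0\in\Theta$, the family $(\bP^T_\theta)_{\theta\in\Theta}$ is LAN with $\phi(T)=T^{-1/2}I(\theta_0)^{-1/2}$, where
\begin{equation}\label{eq:fisher}
I(\theta)=\frac1{4\pi}\int_\R\ell\,\ell^\top d\lambda=
\begin{pmatrix}
\displaystyle\frac1{4\pi}\int_\R(\partial_H\log f_H)^2\,d\lambda&
\displaystyle-\frac{\alpha}{2\pi}\int_\R\frac{\partial_H\log f_H}{\alpha^2+\lambda^2}\,d\lambda\\[3ex]
\displaystyle-\frac{\alpha}{2\pi}\int_\R\frac{\partial_H\log f_H}{\alpha^2+\lambda^2}\,d\lambda&
\displaystyle\frac1{2\alpha}
\end{pmatrix}.
\end{equation}
\end{thm}

Since $H>3/4$, both $\ell_1$ and $\ell_2$ lie in $L^2(\R)$. They are linearly independent, because $\ell_1$ is unbounded while $\ell_2$ is bounded and nonzero. So $I(\theta)$ is finite and positive definite.

\begin{remark}
This is \cite[Theorem 2.4]{CZ}, except that the off-diagonal entry is printed there with a plus sign, which corresponds to the parameter $(H,-\alpha)$. The minus sign is lost in the evaluation of the term $Q_{12}$ of that paper, when the reciprocal of the Wiener--Hopf factor is differentiated.

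The correction is necessary. Indeed, $-2I_{12}$ is the mean of $\ell_1$ under the Cauchy law with scale $\alpha$. As $\ell_1$ is bounded below and tends to $+\infty$ at the origin, $I_{12}<0$ for all small $\alpha$. Moreover, the model determines the matrix: $v^\top I(\theta_0)v$ is the variance of the limit law of the log-likelihood ratio at $\theta_0+v/\sqrt T$.
\end{remark}

\section{Useful Lemmas for Convolution Operators and Gaussian Laws}

This section proves two standard facts. Operators act on the real space $L^2[0,T]$, whose elements are extended by zero to $\R$, and their dependence on $T$ is usually suppressed. We write $1$ for the identity, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Recall that $\|A\|\le\|A\|_2$ and $\|AA'\|_2\le\|A\|\,\|A'\|_2$. Limits are taken as $T\to\infty$.

Let $\hat\varphi(\lambda)=\int\varphi(t)e^{-\ii\lambda t}dt$. A \emph{symbol} is a function $g\in L^1(\R)+L^2(\R)$ with $g(-\lambda)=\overline{g(\lambda)}$. Its inverse Fourier transform $g^\vee$ is real and locally square integrable. Hence $g^\vee(t-s)$ is the kernel of a Hilbert--Schmidt operator $\cW(g)$ on $L^2[0,T]$, and by Parseval's identity
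\begin{equation}\label{eq:parseval}
\langle\cW(g)\varphi,\psi\rangle=\frac1{2\pi}\int_\R g\,\hat\varphi\,\overline{\hat\psi}\,d\lambda .
\end{equation}

\begin{lem}\label{lem:conv}
For a symbol $g\in L^2(\R)$, the quantity $T^{-1}\|\cW(g)\|_2^2$ increases to $\frac1{2\pi}\int|g|^2d\lambda$, and $\|\cW(g)\|=o(\sqrt T)$.
\end{lem}

\begin{proof}
The first claim follows from $T^{-1}\|\cW(g)\|_2^2=\int(1-|t|/T)_+\,g^\vee(t)^2\,dt$. Splitting $g$ at height $N$ and using \eqref{eq:parseval} for the bounded part, we get $\|\cW(g)\|\le N+\bigl(\frac T{2\pi}\int_{|g|>N}|g|^2d\lambda\bigr)^{1/2}$. Since $N$ is arbitrary, this gives the second claim.
\end{proof}

For $3/4<H<1$ the function $\hat K_H$ is a symbol, being integrable near zero and square integrable at infinity. The covariance operator of the noise is $C_H=1+\cW(\hat K_H)$, that is,
\begin{equation}\label{eq:cov}
\bE\int_0^T\varphi\,dM^H\int_0^T\psi\,dM^H=\langle C_H\varphi,\psi\rangle=\frac1{2\pi}\int_\R f_H\,\hat\varphi\,\overline{\hat\psi}\,d\lambda .
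\end{equation}
Fix $\theta_0=(H_0,\alpha_0)$, and let $C,f,K,\ell$ denote the corresponding objects at $\theta_0$. Since $f\ge1$, we have $\|C^{-1}\|\le1$.

Let $Y$ be the coordinate process on the continuous paths on $[0,T]$. For a bounded self-adjoint operator $S$, denote by $\bQ_S$ the centered Gaussian law with $\bE Y_sY_t=\langle S\mathbf 1_{[0,s]},\mathbf 1_{[0,t]}\rangle$, whenever it exists. Thus $\bQ_C$ is the law of $M^{H_0}$, and under it $\xi(\varphi)=\int_0^TC^{-1/2}\varphi\,dY$ is a standard white noise.

Let $R$ be a Hilbert--Schmidt operator such that $CR$ is self-adjoint. Then $C^{1/2}RC^{-1/2}$ is self-adjoint and Hilbert--Schmidt, so it has an orthonormal eigenbasis $(e_j)$ with real eigenvalues $(\mu_j)$. As it is similar to $R$,
\begin{equation}\label{eq:eig}
\sup_j|\mu_j|\le\|R\|,\qquad\sum_j\mu_j^2=\tr R^2\le\|R\|_2^2 .
\end{equation}
Put $\xi_j=\xi(e_j)$ and $q(R)=\frac12\sum_j\mu_j(\xi_j^2-1)$. Under $\bQ_C$ this is half the double Wiener--It\^o integral of the kernel of $C^{1/2}RC^{-1/2}$ with respect to $\xi$ \cite[Section 1.1.2]{Nua}. In particular,
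\begin{equation}\label{eq:q}
q\ \text{is linear},\qquad \bE\,q(R)^2=\tfrac12\tr R^2\le\tfrac12\|R\|_2^2 .
\end{equation}

\begin{lem}\label{lem:gauss}
Let $\bQ_{S_T}$ be laws for which $R_T=C^{-1}S_T-1$ is Hilbert--Schmidt, $\|R_T\|\to0$ and $\tr R_T^2\to2\sigma^2<\infty$. Then $\bQ_{S_T}\sim\bQ_C$ for large $T$, and under $\bQ_C$
\[
\log\frac{d\bQ_{S_T}}{d\bQ_C}=q(R_T)-\frac{\sigma^2}2+o_P(1),\qquad q(R_T)\xrightarrow{d}N(0,\sigma^2).
\]
\end{lem}

\begin{proof}
Take $T$ so large that $\|R_T\|\le1/2$. The map $\varphi\mapsto\int\varphi\,dY$ extends from step functions to a bounded map from $L^2[0,T]$ to $L^2(\bQ_C+\bQ_{S_T})$, so the $\xi_j$ are defined under both laws at once. They generate the $\sigma$-algebra up to null sets of $\bQ_C+\bQ_{S_T}$, because $Y_t=\xi(C^{1/2}\mathbf 1_{[0,t]})$. Under each law they are independent centered Gaussian variables, with variances $1$ and $1+\mu_j$ respectively.

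Kakutani's theorem \cite{Kak} states that two product probability measures with equivalent factors are equivalent if the product of the Hellinger affinities of the factors is positive, and that the density is then the product of the densities of the factors. Here the affinities are $1-O(\mu_j^2)$, so the theorem applies and
\begin{align*}
\log\frac{d\bQ_{S_T}}{d\bQ_C}
&=\frac12\sum_j\Bigl(\frac{\mu_j\xi_j^2}{1+\mu_j}-\log(1+\mu_j)\Bigr)\\
&=q(R_T)-\frac12\sum_j\frac{\mu_j^2}{1+\mu_j}(\xi_j^2-1)-\frac14\sum_j\mu_j^2+O\Bigl(\sum_j|\mu_j|^3\Bigr).
\end{align*}
By \eqref{eq:eig}, $\sum\mu_j^2\to2\sigma^2$ and $\sum|\mu_j|^3\to0$. The second term in the last line is centered, with variance $O(\sum\mu_j^4)\to0$. This proves the expansion. Finally, for fixed $x\in\R$,
\[
\bE e^{\ii xq(R_T)}=\prod_j\frac{e^{-\ii x\mu_j/2}}{\sqrt{1-\ii x\mu_j}}
=\exp\Bigl(-\frac{x^2}4\sum_j\mu_j^2+O\Bigl(\sum_j|\mu_j|^3\Bigr)\Bigr)\to e^{-\sigma^2x^2/2}.\qedhere
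\]
\end{proof}

\section{Proof of Theorem \ref{th:main}}

\subsection{Roadmap: Reduction to Two Lemmas}

Let $V_\alpha=\cW\bigl(1/(\alpha+\ii\lambda)\bigr)$ be the operator with kernel $e^{-\alpha(t-s)}\mathbf 1_{\{s<t\}}$. We need one key lemma for each parameter. They are proved in the next two subsections.

\begin{lem}\label{lem:proj}
Let $g_T$ and $g$ be symbols in $L^2(f\,d\lambda)$, with $g_T\to g$ in that space. Then $fg_T$ is a symbol and
\[
\|C^{-1}\cW(fg_T)-\cW(g)\|_2=o(\sqrt T).
\]
\end{lem}

\begin{lem}\label{lem:comm}
Uniformly in $\alpha\ge\alpha_0/2$,
\[
\|C^{-1}V_\alpha C-V_\alpha\|_2=O(T^{2H_0-3/2})=o(\sqrt T).
\]
\end{lem}

To deduce the theorem, fix $v\in\R^2$ and put $\theta=(H,\alpha)=\theta_0+v/\sqrt T$ and $\delta=\alpha-\alpha_0=v_2/\sqrt T$. We take $T$ so large that $\theta\in\Theta$, and write $A\approx A'$ if $\|A-A'\|_2\to0$.

\medskip\noindent
\emph{Step 1: the covariance.} Replace the observation $X$ by $Y_t=X_t+\alpha_0\int_0^tX_s\,ds$. This is a homeomorphism of the path space which does not depend on $v$, so it preserves likelihood ratios. Under $\bP^T_\theta$ we have $dY_t=dM^H_t-\delta X_t\,dt$ and $X_t=\int_0^te^{-\alpha(t-s)}dM^H_s$. Therefore $\int\varphi\,dY=\int(1-\delta V_\alpha^*)\varphi\,dM^H$. By \eqref{eq:cov}, the law of $Y$ is $\bQ_S$ with $S=(1-\delta V_\alpha)C_H(1-\delta V_\alpha^*)$, and $S=C$ when $v=0$. The operator $R_T(v)=C^{-1}S-1$ is Hilbert--Schmidt and satisfies
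\begin{equation}\label{eq:factor}
1+R_T(v)=\bigl(1-\delta\,C^{-1}V_\alpha C\bigr)\bigl(C^{-1}C_H\bigr)\bigl(1-\delta V_\alpha^*\bigr).
\end{equation}

\medskip\noindent
\emph{Step 2: the three factors.} The middle factor equals $1+T^{-1/2}C^{-1}\cW(fg_T)$, where $g_T=\sqrt T(f_H-f)/f$ tends to $v_1\ell_1$ for $\lambda\ne0$. By the mean value theorem, for each $\varepsilon>0$ there is a constant $c$ such that, for all large $T$,
\[
|g_T|^2f\le c\,\bigl(|\lambda|^{\varepsilon}+|\lambda|^{-\varepsilon}\bigr)\hat K_{H_0}^2/f .
\]
The right side is $O(|\lambda|^{1-2H_0-\varepsilon})$ at zero and $O(|\lambda|^{2-4H_0+\varepsilon})$ at infinity. As $3/4<H_0<1$, it is integrable for small $\varepsilon$. Thus $g_T\to v_1\ell_1$ in $L^2(f\,d\lambda)$, and Lemma \ref{lem:proj} gives
\[
C^{-1}C_H-1\approx v_1T^{-1/2}\cW(\ell_1).
\]
Next, $1/(\alpha+\ii\lambda)\to1/(\alpha_0+\ii\lambda)$ in $L^2(\R)$, so Lemmas \ref{lem:comm} and \ref{lem:conv} give
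\[
\delta\,C^{-1}V_\alpha C\approx\delta V_\alpha\approx v_2T^{-1/2}V_{\alpha_0},\qquad
\delta V_\alpha^*\approx v_2T^{-1/2}V_{\alpha_0}^* .
\]
By Lemma \ref{lem:conv} again, each factor in \eqref{eq:factor} differs from $1$ by an operator whose Hilbert--Schmidt norm is bounded and whose operator norm tends to zero. A product of two or three such operators is $\approx0$. Multiplying out and using $V_{\alpha_0}+V_{\alpha_0}^*=-\cW(\ell_2)$, we obtain
\begin{equation}\label{eq:main}
R_T(v)\approx T^{-1/2}\,\cW(v^\top\ell).
\end{equation}

\medskip\noindent
\emph{Step 3: the expansion.} The right side of \eqref{eq:main} is self-adjoint. Lemma \ref{lem:conv} and the inequality $|\tr(A^2-A'^2)|\le\|A-A'\|_2\|A+A'\|_2$ therefore yield
\[
\|R_T(v)\|\to0,\qquad\tr R_T(v)^2\to\frac1{2\pi}\int_\R(v^\top\ell)^2d\lambda=2v^\top I(\theta_0)v .
\]
So Lemma \ref{lem:gauss} applies with $\sigma^2=v^\top I(\theta_0)v$. The right side of \eqref{eq:main} is also linear in $v$, whence $R_T(v)\approx v_1R_T(1,0)+v_2R_T(0,1)$. By \eqref{eq:q},
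\[
q(R_T(v))=v^\top\Delta_T+o_P(1),\qquad\text{where}\quad\Delta_T=\bigl(q(R_T(1,0)),\,q(R_T(0,1))\bigr)^\top .
\]
Consequently, under $\bP^T_{\theta_0}$ and for every $v\in\R^2$,
\[
\log\frac{d\bP^T_{\theta_0+v/\sqrt T}}{d\bP^T_{\theta_0}}=v^\top\Delta_T-\frac12v^\top I(\theta_0)v+o_P(1),
\qquad v^\top\Delta_T\xrightarrow{d}N\bigl(0,v^\top I(\theta_0)v\bigr).
\]
By the Cram\'er--Wold device, $\Delta_T\xrightarrow{d}N(0,I(\theta_0))$. Taking $v=I(\theta_0)^{-1/2}u$ and $Z_T=I(\theta_0)^{-1/2}\Delta_T$ proves Theorem \ref{th:main}.\qed

\subsection{Proof of Lemma \ref{lem:proj}}

Let $\cH$ be the Hilbert space of real $\gamma\in L^2(\R)$ with
\[
\|\gamma\|_f^2=\frac1{2\pi}\int_\R|\hat\gamma|^2f\,d\lambda<\infty .
\]
Its norm is shift invariant, and it dominates the $L^2$ norm because $f\ge1$. By \eqref{eq:cov}, its inner product on $L^2[0,T]$ is $\langle C\varphi,\psi\rangle$. In particular, $L^2(J)$ is a closed subspace of $\cH$ for every bounded interval $J$.

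If $\gamma\in\cH$, then $f\hat\gamma$ is a symbol. It is integrable on $[-1,1]$ by the Cauchy--Schwarz inequality, and square integrable elsewhere because $f$ is bounded there. By Parseval's identity,
\begin{equation}\label{eq:dual}
\langle\gamma,\varphi\rangle_f=\int_\R(f\hat\gamma)^\vee(t)\,\varphi(t)\,dt\qquad\text{for all compactly supported }\varphi\in L^2(\R).
\end{equation}
Only $\gamma=0$ can be orthogonal to all such $\varphi$, so the compactly supported functions are dense in $\cH$.

Put $\gamma_T=g_T^\vee$ and $\gamma=g^\vee$, so that $\gamma_T\to\gamma$ in $\cH$. For $s\in[0,T]$, let $p_s$ be the orthogonal projection in $\cH$ of $\gamma_T(\cdot-s)$ onto $L^2[0,T]$. By \eqref{eq:dual}, for every $\varphi\in L^2[0,T]$,
\[
\langle Cp_s,\varphi\rangle=\langle p_s,\varphi\rangle_f=\langle\gamma_T(\cdot-s),\varphi\rangle_f=\int_0^T(fg_T)^\vee(t-s)\,\varphi(t)\,dt .
\]
Thus $(Cp_s)(t)$ is the kernel of $\cW(fg_T)$, and so $p_s(t)$ is the kernel of $C^{-1}\cW(fg_T)$. The kernel of $\cW(g_T)$ is $\gamma_T(t-s)$. Hence, with distances measured in $\cH$,
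\begin{align*}
\frac1T\,\|C^{-1}\cW(fg_T)-\cW(g_T)\|_2^2
&\le\frac1T\int_0^T\|p_s-\gamma_T(\cdot-s)\|_f^2\,ds\\
&=\int_0^1\dist\bigl(\gamma_T,\,L^2[-xT,(1-x)T]\bigr)^2dx .
\end{align*}
The last distance is at most $\|\gamma_T-\gamma\|_f+\dist(\gamma,L^2[-xT,(1-x)T])$. For large $T$ this is bounded by $1+\|\gamma\|_f$, and by density it tends to zero for each $x\in(0,1)$. So the integral tends to zero. Finally, $\|\cW(g_T)-\cW(g)\|_2\le\sqrt T\,\|\gamma_T-\gamma\|_f=o(\sqrt T)$ by Lemma \ref{lem:conv}.\qed

\subsection{Proof of Lemma \ref{lem:comm}}

Since $\|C^{-1}\|\le1$, it is enough to bound $\|V_\alpha C-CV_\alpha\|_2$. The operator $C-1$ has kernel $K(t-s)$, so the kernel of this commutator at $(t,s)\in(0,T)^2$ is
\[
\Bigl(\int_0^t-\int_0^{T-s}\Bigr)e^{-\alpha r}K(t-s-r)\,dr
=\Bigl(\int_{T-s}^\infty-\int_t^\infty\Bigr)e^{-\alpha r}K(t-s-r)\,dr .
\]
The function $K$ is even, positive and decreasing on $(0,\infty)$. Hence $K(t-s-r)\le K(T-t)$ for $r\ge T-s$, and $K(t-s-r)\le K(s)$ for $r\ge t$. The absolute value of the kernel is therefore at most
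\[
\alpha^{-1}\bigl(e^{-\alpha(T-s)}K(T-t)+e^{-\alpha t}K(s)\bigr).
\]
Taking the norm in $L^2([0,T]^2)$, we find
\[
\|V_\alpha C-CV_\alpha\|_2\le\sqrt2\,\alpha^{-3/2}\,\|K\|_{L^2[0,T]}
=\frac{\sqrt2\,H_0(2H_0-1)}{\alpha^{3/2}\sqrt{4H_0-3}}\;T^{2H_0-3/2}.
\]
This is $o(\sqrt T)$ because $H_0<1$.\qed

\end{document}
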